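# Leaky Spiking Networks Forget Their History in τ² Ticks Without Feedback and in τ^Θ(d) Ticks With It

Claude

*Autonomous unpublished manuscript*

## Abstract

A leaky integrate-and-fire (LIF) network can process a stream without resets because leak makes its past fade. Oh and Lee showed that, under a contraction condition, its filtered firing rates approach a band around their target on the time scale $\tau$ of the leak. We ask when the past disappears from the spikes themselves.

We feed the same stream to two copies of a $d$-neuron network that start from different states. The stream is an arbitrary scene plus uniform sensor noise, and it does not saturate the neurons. We prove that a feedforward network takes $\Theta(\tau^2)$ ticks to produce identical spike trains. With all-to-all feedback of total strength $\gamma$ per neuron and arbitrary signs, it takes $\tau^\kappa$ ticks, where
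$$\kappa=(1+o(1))\max\Big\{2,\ 1+\frac{d}{\ln(1/\gamma)}\Big\}.$$
Here $\tau\to\infty$ first, and the $o(1)$ vanishes as $\gamma\to0$, uniformly in $d$. Feedback therefore changes the time scale already at strength about $e^{-d}$, although every Lyapunov exponent is negative.

## 1 Introduction

An always-on system never starts from a clean state, so its output depends on what it saw earlier. For spiking neural networks (SNNs), Oh and Lee (2026) identified leak as the mechanism that limits this dependence. A non-leaky neuron can carry a charge debt that no decoder can undo. A contractive LIF network tracks its firing-rate network from any state, with an excess error that decays geometrically. This is the basis of their reset-free inference.

Tracking brings two runs with different histories within $O(1/\tau)$ of each other, but it does not make them equal. While their spikes differ, some decoder can still tell the histories apart, and the output is not reproducible from the recent stream. We study how long this lasts.

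We first show that leak exerts no restoring force on the difference between two runs, on average. It shrinks the difference while the spikes agree, and spike mismatches restore the loss. Up to a small correction, the lead of one run over the other is a martingale in $\mathbb R^d$ with steps of size $1/\tau$. The runs can merge only when this martingale comes close to $\mathbb Z^d$.

We then determine how long that takes. Without feedback, the coordinates are absorbed one after another. With feedback, a neuron that has not merged keeps disturbing those that have, so all must merge together. Each neuron contributes $1/\ln(1/\gamma)$ to an outward drift, and this gives matching upper and lower exponents. They do not depend on the scene, the noise amplitude or the signs of the weights.

## 2 Forgetting Dynamics of Spiking Neural Networks

We use the discrete LIF model with soft reset and unit threshold. Let $\eta=1/\tau$ and $\alpha=1-\eta$. Then
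$$p_t=\alpha u_{t-1}+Ws_{t-1}+x_t,\qquad s_t=\mathbb H(p_t-\mathbf 1),\qquad u_t=p_t-s_t. \tag{1}$$
Here $p_t$ and $u_t$ are the potentials before and after firing, and $\mathbb H$ is the Heaviside function with $\mathbb H(0)=1$. This is the model of Oh and Lee with the factor $1/\tau$ absorbed into $W$ and $x_t$. Their contraction factor is $\|W\|_\infty/\alpha$ in this notation.

The stream is $x_t=m_t+\xi_t$. The *scene* $(m_t)$ is any deterministic sequence. The noise coordinates $\xi_t^j$ are independent and uniform on $[-\sigma,\sigma]$, with $0<\sigma\le\frac12$. Throughout, the stream is *unsaturated*:
$$m_t+Ws\in[\sigma,1-\sigma]^d\quad\text{for all }t\text{ and all }s\in\{0,1\}^d. \tag{2}$$
All currents then lie in $[0,1]$, so there is no charge debt. Initial states $(u_0,s_0)$ lie in $[0,1)^d\times\{0,1\}^d$. Consequently $p_t\in[0,2)^d$, $s_t=\lfloor p_t\rfloor$ and $u_t=p_t \bmod 1$.

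A second run, marked by primes, receives the same stream from another initial state. The *forgetting time* is
$$T=\sup\{t\ge1:\ s_t\ne s_t'\},\qquad \sup\emptyset=0.$$
We write $\mathcal F_t$ for the information in the stream up to tick $t$.

### 2.1 Theoretical Analysis

We first express the second run relative to the first. Complete proofs are in Appendix B. Define
$$A=\alpha I-W,\qquad v_t=\alpha u_t+Ws_t,\qquad e_t=A^{-1}(v'_t-v_t),$$
$$z_t=\sum_{k=1}^t(s'_k-s_k),\qquad a_t=e_t+z_t.$$

**Lemma 2.1.** *Let $\|W\|_\infty\le\gamma\le\alpha/3$. Then $\|e_t\|_\infty\le2$ for all $t$, and for $t\ge1$,*
$$a_t=a_{t-1}-\eta e_{t-1}=\alpha a_{t-1}+\eta z_{t-1},\qquad z_t=\lfloor u_t+D_t\rfloor,\qquad D_t:=a_t-We_{t-1}. \tag{3}$$

Thus $a_t$ is a moving average of the spike-count lead $z_t$. In turn, $z_t$ rounds a perturbation of $a_t$, with the potentials $u_t$ as dither. One case can be solved exactly.

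**Proposition 2.2.** *Let $d=1$, $W=0$ and $u_0<u_0'$, and let $x_t$ be uniform on $[0,1]$. With $a_1=\alpha(u_0'-u_0)$,*
$$\mathbb P(s_{t+1}\ne s'_{t+1})=2\alpha\,a_1(1-a_1)\,(1-\tau^{-2})^{t-1}\qquad(t\ge1).$$

The decay factor is $1-\tau^{-2}$, whereas the leak factor is $1-\tau^{-1}$. The first-order term cancels because $a_t$ is a martingale. This persists in networks after a small correction.

**Lemma 2.3.** *Let $\|W\|_\infty\le\gamma$ and $\gamma+\eta\le\sigma/4$. There are functions $\chi_t(v,v')$, vanishing for $v=v'$ and Lipschitz with a constant depending only on $\sigma$ and $d$, such that*
$$M_t=a_t-\eta\,\chi_t(v_t,v'_t)$$
*is a martingale.*

For $Q\ge1$, call $W$ *$(\gamma,Q)$-coupled* if
$$W_{ii}=0,\qquad \frac{\gamma}{Qd}\le|W_{ij}|\le\frac\gamma d\quad(i\ne j).$$
The signs are arbitrary, and $\|W\|_\infty\le\gamma$. Our main result gives the forgetting exponent of these networks.

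**Theorem 2.4.** *For every $\sigma$, $Q$ and $\delta\in(0,1)$ there is $\gamma_0>0$ with the following property. Let $d\ge1$ and $0<\gamma\le\gamma_0$, and put*
$$\rho=\frac d{\ln(1/\gamma)},\qquad \kappa_\pm=\max\{2,\ (1\pm\delta)(1+\rho)\}.$$
*Then, for $\tau\ge\tau_0$, every $(\gamma,Q)$-coupled $W$ and every unsaturated stream:*

*(a) From any two initial states, $\mathbb E\,T\le C\tau^{\kappa_+}$.*

*(b) If $s_0=s_0'$ and $0<\vartheta\le\|u_0-u_0'\|_\infty\le\frac12$, then for all $t\ge0$,*
$$\mathbb P(T\le t)\le C\,t\,\tau^{-\kappa_-}+C\tau^{-c}.$$

*The positive constants $C,c,\tau_0$ depend only on $\sigma,Q,\delta,d,\gamma$ and, in (b), on $\vartheta$.*

*Proof sketch.* Near a lattice point, mismatches come in rare, short avalanches. Take that point as the origin and let $r=\|M\|_1$. In units of $\tau^2$ ticks, coordinate $j$ has variance rate about $|M^j|+\Theta(\gamma r/d)$. The second term is a floor created by the other neurons.

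We smooth each corner of the $\ell_1$ norm with a curvature inversely proportional to this variance rate. The normalizing integral runs from the floor $\gamma r/d$ to the average coordinate $r/d$, so it is about $\ln(1/\gamma)$. The resulting norm $G$ has drift about $\rho/2$ and variance rate about $G$, like a squared Bessel process of dimension $2\rho$. Reaching $G\approx1/\tau$ then takes about $\tau^2\int_{1/\tau}^1x^{-\rho}\,dx$ ticks. From there, leak merges the runs with probability bounded below. (See Appendices B.3–B.6.) ∎

For feedforward networks, no smallness of $W$ is needed beyond (2).

**Corollary 2.5.** *Let $W$ be strictly lower triangular. For large $\tau$, $\mathbb E\,T\le Cd\tau^2$, where $C$ depends only on $\sigma$. Suppose also that $s_0=s_0'$ and that the first nonzero coordinate of $u_0-u_0'$ has modulus in $[\vartheta,\frac12]$. Then $\mathbb E\,T\ge c\tau^2$, where $c>0$ depends only on $\sigma$ and $\vartheta$.*

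## 3 Consequences for processing data streams

**Critical feedback.** Fix $\epsilon>0$ and let $\gamma$ be small. If $d\le(1-\epsilon)\ln(1/\gamma)$, the network forgets in $\Theta(\tau^2)$ ticks, as a feedforward network does. If $d\ge(1+\epsilon)\ln(1/\gamma)$, it needs a strictly larger power of $\tau$. The critical strength is thus $e^{-(1+o(1))d}$, whereas tracking is guaranteed for every strength below $\alpha$. At any fixed small $\gamma$, the exponent grows linearly in $d$.

**Three time scales.** The *law* of the membrane state forgets its start in a number of ticks independent of $\tau$ (Appendix B.2). The *readouts* $y_t=\alpha y_{t-1}+\eta s_t$ satisfy
$$y'_t-y_t+\eta e_t=\alpha^t(y'_0-y_0+\eta e_0),$$
so they agree to $O(1/\tau)$ after $O(\tau\ln\tau)$ ticks. The *spikes* agree only after $\tau^\kappa$ ticks. Our results are therefore consistent with the tracking bounds of Oh and Lee, because the long memory lies inside their jitter band.

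**Linear stability does not detect the effect.** Wherever the map $u_{t-1}\mapsto u_t$ is differentiable, its Jacobian is $\alpha I$. All Lyapunov exponents of the potentials equal $\ln\alpha<0$, on both sides of the threshold.

## 4 Related Works

**Tracking by SNNs.** The model and the question of memory under arbitrary decoders come from Oh and Lee (2026), who bound rate errors and recovery from charge debt. Cessac (2011) proves uniqueness of the equilibrium spike statistics of noisy discrete LIF networks, which concerns forgetting in law. Under constant input a single neuron is a contracted rotation (Laurent and Nogueira, 2018), and two runs can stay out of phase forever.

**Spike-time reliability.** Reproducibility under frozen noise was observed by Mainen and Sejnowski (1995) and analyzed for single model neurons by Brette and Guigon (2003). The closest antecedent of our feedforward–feedback contrast is Lin, Shea-Brown and Young (2009). They show that acyclic oscillator networks have no positive Lyapunov exponent, and they find unreliability with feedback. Teramae and Fukai (2007) and Lajoie, Lin and Shea-Brown (2012) also study reliability through Lyapunov exponents. Our transition occurs while these exponents stay fixed.

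**Stable chaos.** Long irregular transients occur in linearly stable LIF networks, and simulations show lengths that grow exponentially with network size (Zillmer et al., 2006; Jahnke et al., 2008; Politi and Torcini, 2009). Monteforte and Wolf (2012) describe the accompanying sensitivity to finite perturbations. We know of no earlier matching upper and lower exponents for the synchronization time of a recurrent LIF network.

**Probabilistic tools.** The recursion behind Proposition 2.2 is a classical linear learning model (Karlin, 1953) of Wright–Fisher type. The corrector in Lemma 2.3 is Gordin's (1969) device, and the drift argument follows Lamperti (1960). It is known that covariance alone can decide the recurrence of a zero-drift walk (Georgiou et al., 2016) and coalescence in rough random flows (Gawędzki and Vergassola, 2000). Our contributions are the reduction of LIF forgetting to such a walk, the covariance estimates, and the norm that gives the exponent.

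## 5 Conclusion

Leak removes the past from firing rates on the time scale $\tau$, but it removes the past from spikes only by diffusion. This takes order $\tau^2$ ticks in a feedforward network. Under weak all-to-all feedback, the exponent is asymptotically $\max\{2,1+d/\ln(1/\gamma)\}$. Appendix A discusses the scope of these results.

# Technical Appendices

## A Discussions and Limitations

**Order of limits.** The network is fixed while $\tau\to\infty$, and we report no experiments. The bound $\gamma_0$ is independent of $d$, but $\tau_0$ is not. Only Proposition 2.2 gives forgetting rates at practical values such as $\tau=8$. At fixed $\gamma$, we determine the exponent up to the factor $1\pm\delta$.

**Scope.** We assume unsaturated currents and independent uniform noise at every neuron. Saturated neurons, noise confined to an input layer, and sparse or strong feedback are not covered.

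## B Mathematical Proofs

**Conventions.** Put $\beta=1/(2\sigma)\ge1$ and $w=\gamma/d$, and let $\mathbf 1_j$ be the $j$-th unit vector. Unmarked norms are Euclidean. Constants may change from line to line:

- $C_0,c_0$ depend only on $\sigma,Q$.
- $C,c$ and $O(\cdot)$ may also depend on $\delta,d,\gamma$ and on an accuracy parameter $\varepsilon\in(0,\frac1{10})$.
- Further dependence is shown by a subscript or stated.

No constant depends on $\tau$, which is chosen last and large. "Small $\gamma$" means small in terms of $\sigma,Q,\varepsilon$ only. Equations (3) are unchanged if the same integer vector is subtracted from $a$, $z$ and $M$. We call this *translating*.

### B.1 Proofs of Lemma 2.1 and Proposition 2.2

By (1), $p_t=v_{t-1}+x_t$ and $v_t=\alpha p_t-As_t$. Subtracting the runs gives $e_t=\alpha e_{t-1}-(z_t-z_{t-1})$, which is the recursion for $a_t$. Next,
$$u'_t-u_t=Ae_{t-1}-(z_t-z_{t-1})=D_t-z_t.$$
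Since $u'_t\in[0,1)^d$, we get $z_t=\lfloor u_t+D_t\rfloor$. The same identity gives $e_t=u'_t-u_t+We_{t-1}$, so $\|e_t\|_\infty\le1+\gamma\|e_{t-1}\|_\infty$. Finally, $\|e_0\|_\infty\le(\alpha+\gamma)/(\alpha-\gamma)\le2$. This proves the lemma.

In the proposition, $u_t$ is uniform given $\mathcal F_{t-1}$, and $D_t=a_t\in(0,1)$. So $z_t$ is conditionally Bernoulli$(a_t)$, and $a_{t+1}=a_t+\eta(z_t-a_t)$. Hence
$$\mathbb E\,a_{t+1}(1-a_{t+1})=(1-\eta^2)\,\mathbb E\,a_t(1-a_t)\qquad(t\ge1).$$
The claim follows because
$$\mathbb P(z_{t+1}\ne z_t)=\mathbb E\big[a_t(1-\alpha a_t-\eta)+(1-a_t)\alpha a_t\big]=2\alpha\,\mathbb E\,a_t(1-a_t).\qquad∎$$

### B.2 Steering by noise, and proof of Lemma 2.3

View each $u_t^j$ as a point of $\mathbb R/\mathbb Z$. Given $\mathcal F_{t-1}$, these coordinates are independent. Each is uniform, with density $\beta$, on an arc of length $2\sigma$ centered at $v_{t-1}^j+m_t^j$. Moreover, $|v^j_{t-1}-u^j_{t-1}|\le\gamma+\eta\le\sigma/4$.

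A *course* for neuron $j$ is a sequence $\pi_t\in\mathbb R/\mathbb Z$ with $\pi_t=\pi_{t-1}+m^j_t$. It is determined by its value at one tick. The neuron is *on course* at $t$ if $u_t^j$ is within $\sigma/4$ of $\pi_t$.

**Lemma B.1.** *Let $n_1=\lceil2/\sigma\rceil$.*

*(i) If $j$ is on course at $t-1$, its next arc is centered within $\sigma/2$ of $\pi_t$. So $u^j_t$ has conditional density $\beta$ at all points within $\sigma/2$ of $\pi_t$.*

*(ii) Fix courses for $l$ neurons and let $k\ge n_1$. Given $\mathcal F_t$, all are on course at $t+k$ with probability at least $4^{-n_1l}$.*

*(iii) For small $\gamma$ and $k\ge n_2(\sigma,\varepsilon)$, the density of $u^j_{t+k}$ given $\mathcal F_t$ lies in $[1-\frac\varepsilon4,1+\frac\varepsilon4]$.*

*Proof.* Part (i) is immediate. By conditioning, it suffices to prove (ii) for $k=n_1$ and (iii) for $k=n_2$.

For (ii), join $u_t^j$ to $\pi_{t+n_1}$ by a path whose increments are within $\sigma/4$ of those of the course. If the potential is within $\sigma/4$ of this path, the next arc is centered within $3\sigma/4$ of it. So the potential stays within $\sigma/4$ with probability $1/4$, independently over the neurons.

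For (iii), the center of the last arc is within $k(\gamma+\eta)$ of a known point plus $k-1$ independent noise terms. Modulo 1, this sum tends to the uniform law in total variation as $k\to\infty$. The density of $u^j_{t+k}$ at a point is $\beta$ times the probability that the center is within $\sigma$ of that point. Choose $k=n_2$ large, and then $\gamma+\eta$ small. ∎

*Proof of Lemma 2.3.* The process $v_t$ is a bounded, time-inhomogeneous Markov chain. By (2), almost surely $s_t^j=1$ exactly when $u_t^j<\alpha u^j_{t-1}$. So $v_t$ is a function of $(u_{t-1},u_t)$.

Fix courses for all neurons. By Lemma B.1(i)–(ii), from any state at $t$, the pair $(u_{t+n_1+1},u_{t+n_1+2})$ has density at least $4^{-n_1d}$ on one common product of arcs of length $\sigma/2$. This Doeblin condition contracts total variation by a factor $1-c$ every $n_1+2$ ticks.

Started from $v$ and $v'$, the laws of $p_{t+1}$, and hence those of $v_{t+1}$, are within $\beta\|v-v'\|_1$ in total variation. Therefore the $k$-th term of
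$$\chi_t(v,v')=A^{-1}\sum_{k\ge0}\big(\mathbb E[v_{t+k}\mid v_t=v']-\mathbb E[v_{t+k}\mid v_t=v]\big)$$
is at most $Ce^{-ck}\|v-v'\|$, with constants depending only on $\sigma,d$. Since $\chi_t(v,v'')=\chi_t(v,v')+\chi_t(v',v'')$, the function is Lipschitz.

Along the two runs, $\chi_t=e_t+\mathbb E[\chi_{t+1}\mid\mathcal F_t]$. Together with $a_{t+1}=a_t-\eta e_t$, this shows that $M_t$ is a martingale. ∎

In particular, $\|\chi_t\|\le C\|e_t\|$, $M_t=a_t+O(\eta)$, and the increments of $M_t$ are $O(\eta)$.

### B.3 Covariance near the lattice

In B.3–B.6, $W$ is $(\gamma,Q)$-coupled. Consider a block of $n$ ticks. Relabel its starting time as $0$, condition on the past, and put
$$\mu=M_0,\qquad J=M_n-M_0,\qquad \Gamma=\frac{\mathbb E[JJ^\top]}{n\eta^2}.$$

**Lemma B.2.** *There are $C_*,c_*>0$, depending only on $\sigma,Q$, with the following property. Let $\gamma$ be small. For each large $n$ there are $r_0>0$ and $K_0$ such that, if after translating $r:=\|\mu\|_1\in[K_0\eta,r_0]$, then:*

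*(a) $\mathbb E\|J\|^2\le C\eta^2$ and $\mathbb P(z_n\neq0)\le\frac14$.*

*(b) If $z_0=0$, then $\mathbb P(z_n\ne0)\le Cr$, and for every $j$,*
$$\Gamma_{jj}\ge\max\{(1-\varepsilon)|\mu_j|-C_*wr,\ c_*wr\},\qquad \sum_i|\Gamma_{ji}|\le(1+\varepsilon)|\mu_j|+C_*wr. \tag{4}$$

*The constant $C$ does not depend on $n$.*

*Proof.* **Step 1: domination by a branching process.** For large $K_0$, we have $\|a_k-\mu\|_1\le wr/2$ throughout the block. Put $b_j=|\mu_j|+2wr$, so that $\sum_jb_j\le2r$. By (3),
$$|D^j_k|\le b_j+w\|z_{k-1}\|_1 .$$
The integer vector $z_k=a_k-e_k$ has $\|z_k\|_\infty\le2$. Hence $|D_k^j|\le3r+2\gamma\le\sigma/2$, and $z_k\in\{-1,0,1\}^d$ for $k\ge1$.

Call $(k,j)$ a *mismatch* if $z_k^j\neq0$. This happens when $u_k^j$ lies in an arc of length $|D^j_k|$ with an endpoint at $0$. Given the past, the mismatches at tick $k$ are independent and have probabilities at most $\beta|D_k^j|\le\frac12$.

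A Poisson$(2p)$ variable dominates a Bernoulli$(p)$ variable for $p\le\frac12$. By induction on $k$, the mismatches can therefore be coupled to a subset of the following branching process:

- There are $\|z_0\|_1\le2d$ ancestors at time $0$.
- At each tick, Poisson$(2\beta b_j)$ immigrants of type $j$ arrive.
- Each individual has Poisson$(2\beta w)$ children of each type one tick later.

The offspring mean is $2\beta\gamma\le\frac12$. So the number $Y$ of descendants of an individual satisfies $\mathbb EY\le\mathbb EY^2\le C_0\gamma$. Given the family tree, their types are uniform.

Let $X_j$ count the mismatches of neuron $j$ at ticks $1,\dots,n$, and let $X=\sum_jX_j$. The domination gives
$$\mathbb E\|z_n\|_1\le2^{-n}\|z_0\|_1+C_0r,\qquad \mathbb EX^2\le C\|z_0\|_1+Cnr+O_n(r^2).$$
Put $\zeta=\sum_{k=1}^nz_k$. Since $J=\eta\sum_{k=0}^{n-1}(z_k-a_k)-\eta(\chi_n-\chi_0)$,
$$\|J/\eta-\zeta\|\le C(\|z_0\|+\|z_n\|)+O_n(r).$$
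For large $n$ and then small $r_0$, these bounds give (a) and the first claim of (b).

Assume from now on that $z_0=0$. Then $\mathbb E\|z_n\|^2\le Cr$ and $\mathbb E\|\zeta\|^2\le Cnr$. By Cauchy–Schwarz,
$$\Gamma=\tfrac1n\mathbb E[\zeta\zeta^\top]+O(r/\sqrt n)+O_n(r^{3/2}).$$
Taking $n$ large and then $r_0$ small makes these errors an arbitrarily small multiple of $wr$. It remains to estimate $\mathbb E[\zeta\zeta^\top]$.

**Step 2: the main term.** The variable $X_j(X-1)$ counts ordered pairs of distinct mismatches whose first member has type $j$. Pairs from different immigrant families contribute $O_n(r^2)$ in expectation. The family of one type-$i$ immigrant contributes at most $\mathbb 1_{\{i=j\}}\mathbb EY+\mathbb EY^2/d$. Thus
$$\mathbb E[X_j(X-1)]\le C_0n(\gamma|\mu_j|+wr). \tag{5}$$

Up to and including the first tick with a mismatch, $D_k$ equals the deterministic vector $\bar D_k=\alpha^{k-1}Aa_0$. It satisfies $|\bar D^j_k-\mu_j|\le2wr$. Let $E_{k,j}=\{\lfloor u_k^j+\bar D^j_k\rfloor\ne0\}$. Two distinct such events occur together with probability $O(r^2)$. So the event $E^*_{k,j}\subseteq E_{k,j}$ that $(k,j)$ is the only mismatch up to tick $k$ satisfies
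$$\mathbb P(E_{k,j}\setminus E^*_{k,j})=O_n(r^2).$$

By Lemma B.1(iii), $\mathbb P(E_{k,j})=(1\pm\frac\varepsilon4)|\bar D_k^j|$ for $k\ge n_2$. For earlier ticks it is at most $\beta|\bar D^j_k|$. Hence, for large $n$, the variable $X_j^*=\sum_k\mathbb 1_{E^*_{k,j}}$ satisfies
$$\big|\tfrac1n\mathbb EX^*_j-|\mu_j|\big|\le\tfrac\varepsilon2|\mu_j|+C_0wr.$$

If $X\le1$, then $\zeta\zeta^\top=\operatorname{diag}(X^*_j)$. If $X\ge2$, row $j$ of their difference has absolute sum at most $X_j(X+1)\le3X_j(X-1)$. With (5) and $C_0\gamma\le\varepsilon/2$, this proves all of (4) except the floor $c_*wr$.

**Step 3: the floor.** If $|\mu_j|\ge r/2$, the floor follows from Step 2. Otherwise $\sum_{i\ne j}|\bar D_k^i|\ge r/4$ for every $k$.

Fix $i\ne j$ and $n_1<k<n$. Give $i$ the course through $0$ at tick $k$, and give $j$ the course through $0$ at tick $k+1$. By Lemma B.1, with probability at least $c_0|\bar D^i_k|-O_n(r^2)$, the event $E^*_{k,i}$ occurs and $j$ is on course at $k$.

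In that case $z_k=\pm\mathbf 1_i$, so $|D_{k+1}^j|\ge|W_{ji}|-b_j\ge w/(2Q)$ for small $r_0$. Hence $(k+1,j)$ is a mismatch with conditional probability at least $w/(2Q)$. Given this, any further mismatch in the block has probability at most $C_0\gamma+O_n(r)\le\frac12$. If there is none, $\zeta_j^2=1$.

These events are disjoint for different $(k,i)$. Summing gives $\mathbb E\zeta_j^2\ge c_0nwr$. ∎

### B.4 Covariance away from the lattice

**Lemma B.3.** *Let $\gamma<\sigma/48$, $n\ge n_1+4$ and $r_1>0$. If $\mu$ has $\ell_1$-distance at least $r_1$ from $\mathbb Z^d$, then $\Gamma\succeq c_{n,r_1}I$.*

*Proof.* Constants here may depend on $n$ and $r_1$. Fix a unit vector $\lambda$ and an index $j$ with $|\lambda_j|\ge d^{-1/2}$. We find two outcomes that differ only in the timing of one spike of neuron $j$. Put $k=n_1+2$. Throughout the block, $a_t=\mu+O(\eta)$ and $\|D_t-a_t\|_\infty\le2\gamma$.

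**Step 1: some neuron is out of phase.** There is an index $i$ such that $\operatorname{dist}(D_k^i,\mathbb Z)\ge c$ whenever $u_{k-1}\in[\frac\sigma8,1-\frac\sigma8]^d$.

Indeed, if $\operatorname{dist}(\mu_i,\mathbb Z)\ge3\gamma$ for some $i$, take that $i$. Otherwise translate so that $\|\mu\|_\infty<3\gamma$. Then $\|D_t\|_\infty\le6\gamma<\sigma/8$, so $z_{k-1}=0$ and $D_k=(I-W)\mu+O(\eta)$. An index maximizing $|\mu_i|$ has $|D_k^i|\ge r_1/(2d)$.

**Step 2: neuron $j$ is out of phase.** Put $\ell=k$ if $i=j$, and $\ell=k+1$ otherwise. Give all neurons courses, with that of $i$ through $0$ at tick $k$ and that of $j$ through $0$ at tick $\ell$. We claim that the $\mathcal F_{\ell-1}$-event
$$\Omega=\{j\text{ is on course at }\ell-1,\ \ \operatorname{dist}(D^j_\ell,\mathbb Z)\ge c\}$$
has probability at least $c$.

By Lemma B.1, with probability at least $c$, all neurons are on course at $k-1$ and the condition of Step 1 holds. This proves the claim if $i=j$.

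If $i\ne j$, condition also on all coordinates of $u_k$ except the $i$-th, requiring that $j$ stay on course. Values of $u_k^i$ just above $0$ and just below $1$ give two consecutive values of $z^i_k$. Each has probability at least $c$. The resulting values of $D^j_{k+1}$ differ by $W_{ji}$, so one of them is at least $w/(2Q)$ from $\mathbb Z$. This proves the claim.

**Step 3: moving one spike.** Work on $\Omega$. The potential $p^j_\ell$ is uniform on an interval of length $2\sigma$ inside $[0,2)$, centered within $\sigma/2$ of an integer. That integer must be $1$. Put
$$\theta=p^j_\ell-1,\qquad Z=\alpha\theta+\xi^j_{\ell+1}.$$
Let $\mathcal G$ be generated by $\mathcal F_{\ell-1}$, by $Z$, and by the noise of the other neurons at ticks $\ell$ and $\ell+1$. If $|Z|\le\sigma/4$, then given $\mathcal G$, the variable $\theta$ is uniform on an interval of length at most $2\sigma$ containing $[-\frac\sigma2,\frac\sigma2]$.

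Let $\theta$ vary in $[-\nu,\nu]$, where $\nu>0$ is a small constant. In the primed run, the potential of neuron $j$ before firing at tick $\ell$ is $\theta+D_\ell^j$ modulo $1$, so it crosses no integer. Hence $s'_\ell$ does not vary. Neither do $p'_{\ell+1}$ and $v'_{\ell+1}$, because $Z$ is fixed.

In the unprimed run, $j$ fires at $\ell$ exactly when $\theta\ge0$, and
$$p_{\ell+1}=\bar p-\mathbb 1_{\{\theta\ge0\}}A\mathbf 1_j$$
for a $\mathcal G$-measurable vector $\bar p$. By (2), $\bar p_j-\alpha\in[\frac{3\sigma}4,1-\frac{3\sigma}4]$. So $j$ fires at $\ell+1$ exactly when $\theta<0$. No other spike at $\ell+1$ varies, provided $|\bar p_l-1|>w$ for all $l\ne j$. This condition and $|Z|\le\sigma/4$ hold together with conditional probability at least $(1-2\beta\gamma)/8$.

On this $\mathcal G$-event, changing the sign of $\theta$ changes $a_{\ell+1}$ by $\pm\eta\mathbf 1_j$ and $v_{\ell+1}$ by $\pm\eta A\mathbf 1_j$. Since $\chi$ is Lipschitz, $M_{\ell+1}$ takes two values that differ by $\eta\mathbf 1_j+O(\eta^2)$. Each has conditional probability at least $\beta\nu$. As $M$ is a martingale and $\ell+1\le n$,
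$$\mathbb E\langle\lambda,J\rangle^2\ge\mathbb E\operatorname{Var}\big(\langle\lambda,M_{\ell+1}\rangle\mid\mathcal G\big)\ge c\eta^2.\qquad∎$$

### B.5 A norm that gives the exponent

Put $\rho_\pm=\rho\pm\delta(1+\rho)$, so that $\kappa_\pm=\max\{2,1+\rho_\pm\}$. Let $\omega$ equal $1$ on $[0,1]$, equal $0$ on $[2,\infty)$, and be linear in between.

**Lemma B.4.** *Let $\varepsilon$ be small in terms of $\sigma,Q,\delta$, and let $\gamma$ be small. There are norms $G_\pm$, with locally Lipschitz Hessians away from $0$, such that $G_\pm\le\|\cdot\|_1\le2G_\pm$ and the following holds. Let $\mu\ne0$, and let $\Gamma\succeq0$ satisfy (4) with $r=\|\mu\|_1$. Put $V_\pm=\nabla G_\pm^\top\Gamma\,\nabla G_\pm$. Then, at $\mu$,*
$$V_\pm\ge\tfrac12G_\pm,\qquad \operatorname{tr}(\Gamma\nabla^2G_+)\le\big(\rho_+-\tfrac\delta2\big)\frac{V_+}{G_+},\qquad \operatorname{tr}(\Gamma\nabla^2G_-)\ge\big(\rho_-+\tfrac\delta2\big)\frac{V_-}{G_-}.$$

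*Proof.* **Construction.** For $x\ge0$ put
$$h_+(x)=x+C_*w,\qquad h_-(x)=\max\{x-2C_*w,\ c_*w\},\qquad B=\frac1{\varepsilon d+\varepsilon^{-2}}.$$
Fix a sign and drop it from the notation. We have $x\le C_0h(x)$, $B\le\varepsilon^2$ and $\varepsilon^2/2\le dB\le1/\varepsilon$.

Let $g$ be the even convex function with $g(0)=g'(0)=0$ and
$$g''(x)=\frac{\omega(|x|/B)}{\Lambda\,h(|x|)},\qquad \Lambda=\int_0^\infty\frac{\omega(x/B)}{h(x)}\,dx.$$
Then $|g'|\le1$, and $g'=1$ on $[2B,\infty)$. Since $B/w=dB/\gamma$, for small $\gamma$ and uniformly in $d$,
$$\Lambda=\ln(B/w)\pm C_0=(1\pm\varepsilon)\ln(1/\gamma).$$
Define $G(\mu)$ by $\sum_jg(\mu_j/G(\mu))=1$. This is a norm, the Luxemburg norm of $g$. The implicit function theorem gives its regularity.

Write $x=\mu/G$ and $N=\sum_jx_jg'(x_j)$. For every real $y$,
$$g(y)\le yg'(y)\le|y|,\qquad |y|-g(y)\le\int_0^\infty s\,g''(s)\,ds\le \frac{C_0B}\Lambda.$$
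Summing over coordinates gives, for small $\gamma$,
$$1\le N\le\|x\|_1\le1+C_0dB/\Lambda\le1+\varepsilon. \tag{6}$$
In particular, $G\le r\le(1+\varepsilon)G$. Differentiating the defining equation twice gives
$$\partial_jG=\frac{g'(x_j)}N,\qquad \lambda^\top\nabla^2G\,\lambda=\frac1{NG}\sum_jg''(x_j)\big(\lambda_j-x_j\langle\nabla G,\lambda\rangle\big)^2. \tag{7}$$

**Variance.** By (4), the entries of $\Gamma-\operatorname{diag}(|\mu_j|)$ have total absolute sum at most $C_0(\varepsilon+\gamma)r$. By (6),
$$1+\varepsilon\ge\sum_j|x_j|g'(x_j)^2\ge2N-\|x\|_1\ge1-\varepsilon.$$
Hence $V=(1\pm C_0\varepsilon)G$.

**Drift.** By (7),
$$\operatorname{tr}(\Gamma\nabla^2G)=\frac1{NG}\sum_jg''(x_j)S_j,\qquad S_j=(\mathbf 1_j-x_j\nabla G)^\top\Gamma\,(\mathbf 1_j-x_j\nabla G).$$
The triangle inequality gives $|\sqrt{S_j}-\sqrt{\Gamma_{jj}}|\le|x_j|\sqrt V$. Only indices with $|x_j|\le2B$ contribute, and for them $x_j^2V\le C_0\varepsilon^2G\,h(|x_j|)$.

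For the sign $+$, (4) gives $\Gamma_{jj}\le(1+\varepsilon)G\,h_+(|x_j|)$. So each index contributes at most $(1+C_0\varepsilon)/\Lambda$ to the trace.

For the sign $-$, (4) gives $\Gamma_{jj}\ge(1-\varepsilon)G\,h_-(|x_j|)$. So each index with $|x_j|\le B$ contributes at least $(1-C_0\varepsilon)/\Lambda$. The other indices contribute nonnegative amounts. By (6), there are at most $2/B=2\varepsilon d+2\varepsilon^{-2}$ of them.

If $\ln(1/\gamma)\ge\varepsilon^{-3}$, we conclude that
$$\operatorname{tr}(\Gamma\nabla^2G_+)\le\rho+C_0\varepsilon(1+\rho),\qquad \operatorname{tr}(\Gamma\nabla^2G_-)\ge\rho-C_0\varepsilon(1+\rho).$$
Together with $V=(1\pm C_0\varepsilon)G$, this proves the lemma for $\varepsilon\le c_0\delta$. ∎

### B.6 Proof of Theorem 2.4

Fix $\varepsilon$ as in Lemma B.4. Choose $\gamma_0$ to meet all the smallness conditions above, none of which involves $d$. Given $d$ and $\gamma$, we choose the remaining parameters in this order:

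1. a large block length $n$;
2. $r_1=\min\{r_0/6,1/100\}$, with $r_0$ from Lemma B.2;
3. a large $L$, then a large $K\ge K_0$, and finally $\tau$.

We use $G=G_+$ for (a) and $G=G_-$ for (b). Put
$$R_t=\min_{z\in\mathbb Z^d}G(M_t-z)\le d/2,\qquad S=\min\{t\in\{0,n,2n,\dots\}:R_t<K\eta\}.$$
When $R_t\le5r_1$, the nearest lattice point is unique. We then call time $t$ *calm* if $z_t$ equals that point.

**Step 1: Lyapunov functions.** For (a), put
$$\psi_+(x)=\int_x^dy^{-\rho_+}e^{-Ly}\,dy.$$
For (b) with $\rho_->1$, put $\psi_-(x)=x^{1-\rho_-}/(\rho_--1)$ on $(0,4r_1]$. Extend $\psi_-$ to a smooth, nonnegative, nonincreasing function that is constant on $[5r_1,\infty)$. For either sign let $q(x)=|\psi'(x)|/x$, and define
$$\Phi_t^\pm=\mp\psi_\pm(R_t)+\Pi_t,\qquad \Pi_t=C_2\,\eta^2\,\omega(R_t/r_1)\,q(R_t)\,\mathbb 1_{\{t\text{ is not calm}\}}.$$
The term $\Pi_t$ accounts for an avalanche in progress. The constant $C_2$ is fixed below.

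Let $\Delta$ denote the change over a block that starts with $R:=R_0\ge K\eta$. We claim that, conditionally on the past,
$$\mathbb E\,\Delta\Phi^+\le-c'\eta^2,\qquad \mathbb E\,\Delta\Phi^-\le C'\eta^2, \tag{8}$$
with $c',C'>0$ independent of $\tau$.

Translate so that $R=G(\mu)$. Since $\|J\|=O_n(\eta)$, for large $K$ we have $R_n\ge R/2$. When $R\le3r_1$, we also have $R_n=G(\mu+J)$ and $q(R_n)\le2q(R)$. As $\mathbb EJ=0$ and $G$ is homogeneous, Taylor's theorem gives
$$\mathbb E\,\psi(G(\mu+J))-\psi(R)=\frac{n\eta^2}2\Big(\psi''(R)V+\psi'(R)\operatorname{tr}(\Gamma\nabla^2G)\Big)+O_{n,L}\Big(\frac\eta R\,q(R)\,\mathbb E\|J\|^2\Big). \tag{9}$$
Here $V=\nabla G^\top\Gamma\nabla G$. For $\psi_-$ we use (9) only when $R\le3r_1$.

*Case 1: $R\le r_1$ and the start is not calm.* We have $\psi''\ge0$, $\nabla^2G\succeq0$, $\|\nabla^2G\|\le C/R$ and $\psi_-''=\rho_-q$. So (9) and Lemma B.2(a) give, for large $K$,
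$$\mathbb E\,\Delta(\mp\psi_\pm)\le C_1\eta^2q(R),$$
where $C_1$ does not depend on $n$ or $L$. Set $C_2=2C_1+2$. The block ends calm with probability at least $3/4$, so $\mathbb E\,\Delta\Pi\le-\frac12C_2\eta^2q(R)$. Hence $\mathbb E\,\Delta\Phi^\pm\le-\eta^2q(R)$.

*Case 2: $R\le3r_1$ and the start is calm.* Here $\psi_+''\ge\rho_+q$ and $\psi_-''=\rho_-q$. By Lemmas B.2(b) and B.4, the main term of (9), multiplied by $\mp1$, is at most $-\frac\delta8n\eta^2|\psi'(R)|$. By (4), $\mathbb E\|J\|^2\le Cn\eta^2R$. So for large $K$, the remainder is at most $\frac\delta{16}n\eta^2|\psi'(R)|$.

Lemma B.2(b) also gives $\mathbb E\,\Delta\Pi\le CC_2\eta^2|\psi'(R)|$, with $C$ independent of $n$ and $L$. For large $n$, it follows that $\mathbb E\,\Delta\Phi^\pm\le-\eta^2|\psi'(R)|$.

*Case 3: all remaining states.* Now $R>r_1$. If $R>3r_1$, then $\Pi$ vanishes at both ends of the block. Otherwise the start is not calm, and Lipschitz continuity gives $\Delta\Pi\le O_{n,L}(\eta^3)$.

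The function $M\mapsto\psi_-(\min_zG(M-z))$ has a bounded Hessian in this region. Since $\mathbb EJ=0$, we get $\mathbb E\,\Delta\Phi^-\le C'\eta^2$.

For the sign $+$, Lemma B.3 gives $V\ge c_n>0$, because $\langle\nabla G,\mu\rangle=G$ implies $\|\nabla G\|\ge\frac12$. Also $\operatorname{tr}(\Gamma\nabla^2G)\le C_n$. Choose $L$ with $Lc_n\ge C_n+1$. Since $\psi_+''\ge L|\psi'_+|$, the right side of (9) is at least $\frac12n\eta^2|\psi_+'(R)|-O_{n,L}(\eta^3)$. Finally, $\psi_+(R_n)\ge\psi_+(G(\mu+J))$ because $\psi_+$ is decreasing.

For the sign $+$, both $q$ and $|\psi'|$ are bounded below on $(0,d]$. This proves (8). From now on, constants may depend on $n,L,K$.

**Step 2: the upper bound.** Suppose $S>0$. At block times up to $S$ we have $R_t\ge K\eta/2$, so $\Pi_t\le C\eta^{1-\rho_+}$. Optional stopping in (8) gives
$$\mathbb E\,S\le C\tau^2\Big(\int_{K\eta/2}^dx^{-\rho_+}dx+\eta^{1-\rho_+}\Big).$$
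This is at most $C\tau^{\kappa_+}$, apart from a factor $\ln\tau$ when $\rho_+=1$. Running the argument with $\delta/2$ in place of $\delta$ absorbs that factor.

At time $S$, translate so that $\|a_S\|_1\le C\eta$. Let $U$ be the first tick after $S$ with $z_U\ne0$. Since $\|D_{S+1}\|_\infty\le3\gamma\le\sigma$, we have $U>S+1$ with probability at least $2^{-d}$.

For $k\ge1$, on the event $U>S+k$, equation (3) gives $\|D_{S+k+1}\|_1\le C\eta\alpha^k$. Since $\sum_{k\ge1}\eta\alpha^k\le1$,
$$\mathbb P(U=\infty\mid\mathcal F_S)\ge2^{-d}\prod_{k\ge1}(1-C\eta\alpha^k)\ge c,$$
$$\mathbb E\big[(U-S)\mathbb 1_{\{U<\infty\}}\mid\mathcal F_S\big]\le1+\sum_{k\ge1}(k+1)\,C\eta\alpha^k\le C\tau.$$

If $U=\infty$, then $T\le S+1$. Otherwise we restart the argument at $U$, which is allowed because all bounds are uniform in the states and the scene. Each attempt has conditional expected duration at most $C\tau^{\kappa_+}$ and succeeds with conditional probability at least $c$. This proves (a).

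**Step 3: the lower bound.** Constants may now depend on $\vartheta$. We have $a_0=(I-W/\alpha)^{-1}(u_0'-u_0)$ and $\gamma/\alpha\le\frac17$. So $\frac78\vartheta\le\|a_0\|_\infty\le\frac7{12}$, and hence $R_0\ge c$.

The martingale $M$ has increments $O(\eta)$ and must move a distance at least $c$ by time $S$. Doob's inequality gives
$$\mathbb P(S\le t)\le Ct\tau^{-2}.$$
If $\rho_->1$, we also use $\Phi^-$. It is nonnegative, $\Phi^-_0\le C$, and $\Phi_S^-\ge c\tau^{\rho_--1}$. Optional stopping in (8) gives
$$\mathbb P(S\le t)\le C\tau^{1-\rho_-}(1+t\tau^{-2}).$$

It remains to pass from $S$ to $T$. After time $T$ the spikes agree, so $e_{T+k}=\alpha^ke_T$. For $k\ge2\tau\ln\tau$, this gives $R_{T+k}\le C\eta^2<K\eta$. Thus $S\le T+3\tau\ln\tau$ for large $\tau$. Applying the two bounds at $t+3\tau\ln\tau$ proves (b). ∎

### B.7 Proof of Corollary 2.5

For $d=1$, the matrix $W=0$ is $(\gamma,1)$-coupled for every $\gamma>0$. Take $\delta=\frac14$ and $\gamma$ so small that $\kappa_\pm=2$. Theorem 2.4 then proves both claims for a single neuron, uniformly over unsaturated scenes.

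Let $T_j$ be the forgetting time of the first $j$ neurons, with $T_0=0$. Condition on the entire noise of the first $j-1$ neurons. This fixes their spikes and $T_{j-1}$, and leaves the noise of neuron $j$ independent.

From tick $T_{j-1}+2$ onward, neuron $j$ is a single neuron that receives the same unsaturated scene $m_t^j+(Ws_{t-1})_j$ in both runs. Therefore
$$\mathbb E\,T_j\le\mathbb E\,T_{j-1}+1+C\tau^2.$$
Summing over $j$ gives the upper bound.

For the lower bound, let $j$ be the first neuron whose initial potentials differ. All earlier neurons agree at all times. The same conditioning reduces the claim to the single-neuron lower bound. ∎
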